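# Tight Bounds for Optimal-Value Estimation under Adaptive Knowledge Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic knowledge injection, an agent holds a changing pool of environment models, and the true environment may switch to a model as that model arrives. Yang-Zhao, Ng and Hutter state a bound of order $kH^3\log N$ on the cumulative squared value error, for $N$ models, $k$ switches and horizon $H$. We determine what is achievable when each model is evaluated under its own optimal policy and the agent must gather its own data.

Suppose that rewards lie in $[0,1]$, that the pool holds at most $m$ models, and that the pool and the switches may depend on the history. For all $2\le m\le N$ and $1\le k\le N$, with these parameters known and up to $m$ actions needed for the lower bound, the minimax error is

$$\Theta\left(H^3\log\binom{N+km}{N}\right).$$

If no model is ever removed, it is $\Theta(H^3N\log(k+1))$. When the pool and the switches are fixed in advance, a single switch can still force error $\Omega(H^3N)$, but the factor $\log k$ drops to at most order $\log\log k$.

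## 1 Introduction

AIXI plans with a Bayesian mixture over environments, and its predictions along the actions it takes converge at a cost logarithmic in the prior weight of the truth [5]. Practical approximations can hold only a few models. Yang-Zhao, Ng and Hutter [12] therefore let an operator add models over time while older ones are removed. Their agent, DynamicHedgeAIXI, lets each model $i$ in the pool $M_t$ plan with its own policy $\pi_i$ and averages the resulting values:

$$\hat V_t=\sum_{i\in M_t}\hat w_{t,i}\,V_i^{\pi_i}(h_{<t}).$$

In their implementation, $\pi_i$ approximates the optimal policy of model $i$. For a true sequence $(\mu_t)$ that switches $k$ times, always to a newly arrived model, their Theorem 3 states that

$$\sum_t\mathbb E\big(\hat V_t-V_{\mu_t}^{\pi_{\mu_t}}(h_{<t})\big)^2\le 4kH^3r_{\max}^2\log N. \tag{1}$$

The statement leaves open which policy generates the history. Its proof applies the chain rule along the policy of the true model, which the agent does not know. An agent that acts for itself can try only one model's policy at a time. We ask for the best guarantee of the form (1) that any such agent can have, even if it devotes every action to exploration.

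We answer this up to universal constants when the pool and the switches may depend on the history. The answer involves the pool size $m$, which is absent from (1).

| Regime | Minimax error |
|---|---|
| $km\le N$ | $\Theta\big(H^3\,km\log(1+N/km)\big)$ |
| $km\ge N$ | $\Theta\big(H^3\,N\log(1+km/N)\big)$ |

Describing the true sequence takes on the order of $\log\binom{N+k}{N}$ bits. The effect of exploration is thus to replace $k$ by $km$.

The two logarithms have different causes. The first arises even when the operator, between resets of the pool, removes only models that the data have refuted outright. The second arises under a fixed first-in, first-out schedule. It shows that a constant amount of testing per model is not enough, although each model can become true only once.

We also show that (1) cannot hold along the agent's own histories, for any agent, even with one switch and a schedule fixed in advance.

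### Related Work

Mourtada and Maillard [9] bound the regret against sequences of fresh experts, building on specialists [4] and Fixed Share [6]. There every expert's loss is observed in every round. One component of our agent is an update of this kind.

The closest work with exploration is by Lattimore, Hutter and Sunehag [7]. For a fixed class of $N$ environments with discount $\gamma$, they obtain sample complexity $\tilde O(N/(\epsilon^2(1-\gamma)^3))$, tight up to logarithmic factors. We borrow their idea of testing a model by comparing predicted and realised returns. Following the most optimistic plausible model, in a class that may grow, comes from Sunehag and Hutter [10]. In both works the true environment is fixed.

The product of the number of switches and the number of arms is familiar from switching bandits [1]. Adversaries that react to the learner's sampling appear in [8] and [3]. Wu [11] proves detection-delay lower bounds using alternatives whose posterior mixture has fair-coin means, with replacements triggered by the posterior. Our second construction shares these two features. Its logarithm comes from keeping many age scales plausible at once. To our knowledge, neither rate in the table was previously known for value estimation.

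## 2 Background and Notation

### General Reinforcement Learning

The action, observation and reward sets are finite, and rewards lie in $[0,1]$. An environment $\rho$ gives a distribution over the next observation and reward for every history $h_{<t}$ and action. We write

$$V^\pi_\rho(h_{<t})=\mathbb E^\pi_\rho\Big[\sum_{s=t}^{t+H-1}r_s\,\Big|\,h_{<t}\Big],\qquad V^*_\rho=\max_\pi V_\rho^\pi .$$

Our window has $H$ rewards, whereas that of [12] has $H+1$. Over a finite lifetime, any environment is an abstract environment model in their sense, since the abstraction may retain the whole history.

### The Rate Function

Define

$$\Lambda(a,b)=a\ln(1+b/a)+b\ln(1+a/b).$$

This function is symmetric and increasing in each argument. For positive integers $a\le b$,

$$a\ln(1+b/a)\le\ln\binom{a+b}{a}\le\Lambda(a,b)\le a\ln(1+b/a)+a, \tag{2}$$

so these four quantities agree up to constant factors.

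## 3 The Dynamic Knowledge Injection Setting

Throughout, $H\ge1$, $2\le m\le N$ and $1\le k\le N$ are integers.

**Definition 1 (Instance).** An instance consists of a lifetime $T$, at most $N$ environments $\rho_j$ called *specialists*, and two rules. The rules map each history $h_{<t}$ to a pool $M_t$ and a true index $\mu_t\in M_t$. The percept at step $t$ is drawn from $\rho_{\mu_t}$. Under every agent, the following hold almost surely.

1. $|M_t|\le m$, and each specialist is in the pool for at most one interval of steps.
2. If $\mu_t\ne\mu_{t-1}$, then $\mu_t\in M_t\setminus M_{t-1}$. There are at most $k$ such switches.

The instance is *oblivious* if $M_t$ and $\mu_t$ depend only on $t$.

Apart from the bounds $m$ and $k$, these are the contiguity and admissibility conditions of [12]. History dependence covers operators that react to data, as their experiments do when dropping the model of least weight.

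At step $t$ the agent sees the history and the specialists in $M_t$. It reports a number $\hat V_t$ and chooses an action, possibly at random. Its *error* is

$$\mathbb E\sum_{t=1}^T\big(\hat V_t-V^*_{\mu_t}(h_{<t})\big)^2 .$$

The *minimax error* is the infimum over agents of the supremum of this quantity over instances, with $T$ unrestricted.

## 4 The AuditHedge Agent

The agent keeps a *credit* for each specialist and reports the highest value claimed by a specialist with credit at least one. A *challenge* lets an ignored specialist earn credit by delivering more than was reported. An *audit* lets the other specialists bet that the leader's claim is too high. For a test with average reward $G$, both use the payoff

$$\beta(v,y)=\exp\big((G-y)^2-(G-v)^2\big)=1/\beta(y,v).$$

**Algorithm 1 (AuditHedge).**

**Require:** an initial credit $\nu>0$, and challenge probabilities $p_{t,j}$ with $\sum_{j\in M_t}p_{t,j}\le\frac12$.

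**Initialize:** set $\alpha=k/(N+k)$. The probability vector $w$ has all its mass on a dummy index. Each specialist receives credit $u_j=\nu$ on entry.

At each step $t$:

1. Set $v_j=V_j^*(h_{<t})/H$ for $j\in M_t$.
2. Let the leader $\ell$ maximise $v_j$ over $\{j\in M_t:u_j\ge1\}$. Set $y=v_\ell$, or $y=0$ if there is no leader. Report $\hat V_t=Hy$.
3. With probability $1/H$, abandon any running test and start a new one.
   - The new test audits $\ell$ with probability $\frac12$, challenges $j$ with probability $p_{t,j}$, and is void otherwise.
   - An audit without a leader is void, as is a challenge with $v_j\le y$.
4. During a test, follow the tested specialist's optimal $H$-step policy from the history at which the test began. If the test is void or none is running, act arbitrarily.
5. If a test begun at step $s$ has now completed $H$ steps, let $G$ be its average reward and take $v,y,\ell$ from step $s$.
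   - *Register*, in order of entry, each unregistered specialist that entered by step $s$. To do so, multiply $w$ by $1-\alpha$ and give the specialist weight $\alpha$.
   - *After a challenge of $j$*, set $u_j\leftarrow u_j\,\beta(v_j,y)$.
   - *After an audit*, put $Z_j=\beta(\min\{v_j,y\},y)$ for $j\in M_s$, and $Z_j=1$ for all other indices. With $Z=\sum_jw_jZ_j$ and $f(z)=(1+u_\ell)z/(z+u_\ell)$, set
   $$w_j\leftarrow\frac{w_jf(Z_j)}{\sum_iw_if(Z_i)},\qquad u_\ell\leftarrow u_\ell/Z .$$

### Properties

The agent uses only values, policies and realised rewards, so the specialists may have unrelated state spaces. The weights of removed specialists all change by the same factor and can be stored as one number.

Tests are interruptible because specialists might disagree only while a test is under way. With interruption, every step has the same chance of starting a completed test.

### Value Convergence

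**Theorem 1.** With $\nu=km/N$ and $p_{t,j}=1/(2m)$, AuditHedge has error at most $1012\,H^3\Lambda(N,km)$ on every instance.

Our main result is that this rate cannot be improved.

**Theorem 2.** There is a universal constant $c>0$ such that every agent has error at least $c\,H^3\Lambda(N,km)$ on some instance with binary rewards and at most $m$ actions. This holds even if the agent knows all the specialists and the pool rule in advance.

**Corollary 1.** Over instances in which no specialist is ever removed and $m=N$, the minimax error is $\Theta(H^3N\ln(k+1))$.

The next result shows that the polynomial cost needs no history dependence, whereas the full logarithm in the regime $km\ge N$ does.

**Theorem 3.** Consider only oblivious instances.

(a) If $m\ge4$, the minimax error is $\Omega(H^3\min\{N,km\})$. If $8$ divides $N$, $m=N/2$ and $k=1$, it is at least $H^3N/1536$.

(b) If $km\ge N$, the minimax error is $O\big(H^3N\ln(2+\ln(1+km/N))\big)$.

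In the instances for (a), each specialist has a single policy that is optimal for every window. Taking these as the $\pi_i$ shows that (1) fails along the agent's own histories for large $N$.

### Proof Sketch

For Theorem 1, underestimation is charged to the potential $\ln(1+1/u)$ of the true specialist. That specialist is challenged at a rate of order $1/m$ and is replaced at most $k$ times, which costs about $km\ln(1+1/\nu)$. Overestimation is charged to $\sum_j\ln(1+u_j)$, which costs about $N\ln(1+\nu)$. At $\nu=km/N$, these two terms sum to $\Lambda(N,km)$. Theorem 2 follows from the two domains below. Full proofs are in the Appendix.

## 5 Lower Bound Domains

Both domains have $H=1$ and binary rewards. We call actions *arms* and steps *rounds*. One arm is a fair coin under every specialist, and so is any arm whose law is not specified.

The specialists and the pool rule are fixed and known. Only the rule for $\mu_t$ depends on a hidden seed, drawn in advance. The *Bayes risk* is the least error that an agent can achieve on average over the seed. Every agent has at least this error for some value of the seed.

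### Replacing Refuted Models

Fix integers $q,P\ge1$ and $n\ge16q$. The game has $P$ independent blocks, whose common length is set in the proof. Each block starts with a fresh pool and uses one base specialist and $n$ candidates.

There are $q$ slots, each with its own arm. The pool consists of the base and the candidates occupying the slots, initially candidates $1,\dots,q$.

Each candidate has a counter, initially $1$. When its arm is pulled, reward $1$ raises the counter by one and reward $0$ lowers it by one. At counter $0$ the candidate is removed, and the next unused candidate, if any, takes the slot.

When candidate $i$ has counter $s\ge1$, its arm pays $1$ with probability

$$\frac12+g(s)\ \text{ under specialist } i,\qquad \frac12-\frac1{4s}\ \text{ under all others},\qquad\text{where } g(s)=\frac{3s^2-1}{4s^3}.$$

With probability $\frac12$ the base is true throughout the block. Otherwise a uniformly chosen candidate becomes true if and when it enters, and the base is true until then. Since $g(1)=\frac12$, a candidate is removed within a block only after an outcome to which it gave probability zero. In particular, the truth is never removed in this way.

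**Proposition 1.** This domain has pool size at most $q+1$, at most $P(n+1)$ specialists and at most $2P-1$ switches. Its Bayes risk is at least $Pq\ln(n/q)/1280$.

As a candidate gains evidence, its claim becomes more modest. Every occupied slot then contributes about the same risk, and the agent can work on only one slot at a time.

### Replacing Successful Models

Fix integers $b,J,P\ge1$ with $bJ\ge2$. The game has $P$ phases of $\tau=\lfloor bJ/2\rfloor$ rounds. A *cohort* consists of $b$ pairs. A pair $p$ consists of two specialists $(p,+1)$ and $(p,-1)$, and it owns one arm while in the pool.

The pool always holds one cohort of each age $1,\dots,2^J-1$. Between phases, all ages increase by one, the oldest cohort leaves, and a new cohort of age $1$ takes over its arms.

A pair of age $a$ is on *level* $\lfloor\log_2a\rfloor$. It is *open* if its arm has not been pulled while the pair has been on its current level. Set $z_p=0$ while $p$ is open. Otherwise set $z_p=2r-1$, where $r$ is the reward from the first such pull.

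Under $(p,\varepsilon)$, the arm of $p$ has mean $\frac12+\frac\varepsilon4$ while $p$ is open. All other pulls are fair coins.

For a pair on level $j$, put $\omega_p=2^{-j}/(bJ)$. These masses sum to one over the pool. Initially the truth is $(p,\varepsilon)$ with probability $\omega_p/2$. It can change only when its pair leaves a level.

- On leaving a level $j<J-1$, it stays true with probability $1/(2+\varepsilon z_p)$, evaluated before $z_p$ is reset.
- If it does not stay, or if it leaves level $J-1$, a uniformly chosen member of the new cohort becomes true.

**Proposition 2.** This domain has pool size $2b(2^J-1)$, exactly $2b(2^J+P-2)$ specialists and at most $P-1$ switches. Its Bayes risk is at least $P\lfloor bJ/2\rfloor/128$. For $J=1$, all its instances are oblivious.

A true specialist is more likely to be replaced after a favourable test. This cancels the evidence exactly, so each pair poses a fresh problem on each of the $J$ levels.

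## 6 Discussion and Conclusion

When each injected model is valued under its own optimal policy, the cost of dynamic knowledge injection depends on the pool size as well as on the number of switches. For history-dependent pools and switches, Theorems 1 and 2 determine this cost up to constants in all four parameters.

AuditHedge is tuned with $N$, $m$ and $k$. Like (1), its guarantee concerns value estimates and not the reward collected. For oblivious instances our bounds match when $km$ is of order $N$ and $m\ge4$. They leave a doubly logarithmic gap for larger $km$ and a logarithmic gap for smaller $km$. We leave these gaps and adaptation to unknown $k$ open.

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[2] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

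[3] Y. Filmus, S. Hanneke, I. Mehalel and S. Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. arXiv:2402.07453.

[4] Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

[5] M. Hutter. *Universal Artificial Intelligence*. Springer, 2005.

[6] M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[7] T. Lattimore, M. Hutter and P. Sunehag. The sample-complexity of general reinforcement learning. arXiv:1308.4828.

[8] T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. arXiv:2110.13282.

[9] J. Mourtada and O.-A. Maillard. Efficient tracking of a growing number of experts. *ALT*, 2017.

[10] P. Sunehag and M. Hutter. Rationality, optimism and guarantees in general reinforcement learning. *JMLR*, 2015.

[11] Y. Wu. The price of switching and adaptation in sequential predictive audits. arXiv:2612.50299.

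[12] S. Yang-Zhao, K. S. Ng and M. Hutter. Dynamic knowledge injection for AIXI agents. *AAAI*, 2024. arXiv:2312.16184.

## Appendix: Theoretical Results

### A.1 Proof of Theorem 1

**Part 1: Properties**

*Completed tests.* Extend the run by $H-1$ unscored steps, with the pool and the truth frozen. All sums over $t$ run from $1$ to $T$.

Let $\mathcal F_t$ contain everything up to and including the report at step $t$. Let $D_t$ be the event that a test starts at $t$ and is not interrupted. Then

$$\theta:=\Pr(D_t\mid\mathcal F_t)=\frac1H\Big(1-\frac1H\Big)^{H-1}\ge\frac1{eH}.$$

Completed tests occupy disjoint windows, and no credit or weight changes between the start of such a test and its completion.

*Segments.* A segment is a maximal interval on which $\mu_t$ is constant. A test belongs to the segment in which it starts. By admissibility, the true specialist of a segment enters at its first step. Tests from earlier segments therefore neither register that specialist nor change its credit.

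*Ideal returns.* For a completed non-void test begun at $t$, set $\tilde G=G$ if no switch occurs at steps $t+1,\dots,t+H-1$. Otherwise, keep the percepts before the first switch and finish the window by simulating the same policy in $\rho_{\mu_t}$. Let $\tilde G$ be the resulting average reward.

Given $\mathcal F_t$, $D_t$ and the choice of test, this window has the law of the tested policy in $\rho_{\mu_t}$. Hence the conditional mean $\gamma$ of $\tilde G$ satisfies

$$\gamma\le v_{\mu_t},\qquad\text{with equality if the tested specialist is }\mu_t. \tag{3}$$

Only the last completed test of a segment can have $\tilde G\ne G$, and at most $k$ tests do.

*Payoffs.* Hoeffding's lemma (see [2]) says that a variable $G\in[0,1]$ with mean $\gamma$ satisfies $\mathbb Ee^{\lambda(G-\gamma)}\le e^{\lambda^2/8}$. Since $\ln\beta(v,y)=(v-y)(2G-v-y)$, it gives

$$\mathbb E\beta(v,y)\le\exp\big(2(v-y)(\gamma-y)-\tfrac12(v-y)^2\big).$$

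For $v,y\in[0,1]$ and $\delta\ge0$, we obtain

$$\mathbb E\beta(v,y)\le1-\tfrac13(v-y)^2\quad\text{if }(v-y)(\gamma-y)\le0, \tag{4}$$

$$\mathbb E\beta(v,y)\le e^{2\delta^2}\quad\text{if }v\ge y\text{ and }\gamma\le y+\delta. \tag{5}$$

**Part 2: Bounding the error**

With $v$ and $y$ taken at step $t$, put

$$\delta_t=(v_{\mu_t}-y)_+,\quad d_t=(y-v_{\mu_t})_+,\quad U=\mathbb E\sum_t\delta_t^2,\quad O=\mathbb E\sum_td_t^2 .$$

The error is $H^2(U+O)$.

*Underestimation.* Let $\chi(u)=\ln(1+1/u)\ge0$. On $D_t$, let $X_t$ be the change in $\chi(u_{\mu_t})$ that the update would make with $\tilde G$ in place of $G$. Off $D_t$, set $X_t=0$.

Within a segment $I$, all of these changes except possibly the last are the actual ones. They telescope, so

$$\sum_{t\in I}X_t\ge-\chi(\nu). \tag{6}$$

Two kinds of test affect $u=u_{\mu_t}$.

- In an audit of $\mu_t$, we have $\gamma=y$ by (3), so $\mathbb EZ\le1$ by (4). The new potential is $\ln(1+Z/u)$. By Jensen's inequality, the mean change is at most zero.
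- A challenge of $\mu_t$ is non-void exactly when $\delta_t>0$. In that case $u<1$, by the choice of leader. The change is
$$\ln\Big(1+\frac{\beta(y,v_{\mu_t})-1}{1+u}\Big).$$
By (3), (4) and $\ln(1+x)\le x$, its mean is at most $-\delta_t^2/6$.

Therefore

$$\mathbb E[X_t\mid\mathcal F_t]\le-\theta\,p_{t,\mu_t}\,\delta_t^2/6. \tag{7}$$

*Overestimation.* We bound $O$ for arbitrary $\nu$ and $p_{t,j}$. Let $\psi(u)=\ln(1+u)\ge0$. The changes in all the $\psi(u_j)$ sum to at least $-N\psi(\nu)$. An audit changes $\psi(u_\ell)$ by $-\ln f(Z)$.

Since $f$ is concave, an audit begun at $t$ changes $\ln w_{\mu_t}$ by at least $\ln f(Z_{\mu_t})-\ln f(Z)$. The weight of a segment's true specialist starts at $\alpha$ and never exceeds one. Outside audits, it changes only by a factor $1-\alpha$ for each later registration. Up to the segment's last completed test, these registrations concern specialists that entered during that segment. Summing over segments gives

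$$\sum_{\text{audits}}\big(\ln f(Z_{\mu_t})-\ln f(Z)\big)\le(k+1)\ln\frac1\alpha+N\ln\frac1{1-\alpha}\le2\Lambda(N,k).$$

For a completed audit begun at $t$, define $Y_t=-\ln f(Z_{\mu_t})$. For a completed challenge of $j$, let $Y_t$ be the change in $\psi(u_j)$. In all other cases, including void tests, set $Y_t=0$. The preceding bounds give

$$\sum_tY_t\ge-N\psi(\nu)-2\Lambda(N,k).$$

Let $\tilde Y_t$ be computed from $\tilde G$. All payoffs lie in $[1/e,e]$, so $Y_t,\tilde Y_t\in[-1,1]$. The two sums therefore differ by at most $2k$. Since $k\le\Lambda(k,k)\le\Lambda(N,k)$,

$$\sum_t\tilde Y_t\ge-N\psi(\nu)-4\Lambda(N,k).$$

We now bound the conditional mean of $\tilde Y_t$.

- In an audit with $d_t=0$, we have $\tilde Y_t=0$.
- If $d_t>0$, a leader exists, and an audit gives
$$\tilde Y_t=\ln\Big(1+\frac{u_\ell}{1+u_\ell}\big(\beta(y,v_{\mu_t})-1\big)\Big).$$
Since $u_\ell\ge1$, (3) and (4) bound its mean by $-d_t^2/6$.
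- A non-void challenge of $j$ gives
$$\tilde Y_t=\ln\Big(1+\frac{u_j}{1+u_j}\big(\beta(v_j,y)-1\big)\Big).$$
By (3), (5) and Jensen's inequality, its mean is at most $2\delta_t^2$.

Audits have probability $\frac12$ and challenges have total probability at most $\frac12$. Thus $\mathbb E[\tilde Y_t\mid\mathcal F_t]\le\theta(\delta_t^2-d_t^2/12)$, and

$$\theta O\le12\big(N\ln(1+\nu)+4\Lambda(N,k)+\theta U\big). \tag{8}$$

*Conclusion.* Take $\nu=km/N$ and $p_{t,j}=1/(2m)$, and write $\Lambda=\Lambda(N,km)$. By (6) and (7),

$$\theta U\le12m(k+1)\ln\Big(1+\frac N{km}\Big)\le24\Lambda .$$

Then (8) gives $\theta O\le348\Lambda$. The error is at most $372e\,H^3\Lambda\le1012\,H^3\Lambda$. ∎

### A.2 Proof of Proposition 1

Each block needs at most one switch at its start and one inside it, and the first block needs none at its start. The other counts are immediate. Since the blocks use independent seeds, it suffices to bound the risk of one block. By conditioning, we may take the agent to be deterministic.

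**Part 1: Properties**

Let $\mathbb P_0$ be the law when the base is always true, and $\mathbb P_i$ the law when candidate $i$ is chosen. We have

$$\frac{\frac12+g(s)}{\frac12-\frac1{4s}}=\frac{(s+1)^2}{s^2},\qquad\frac{\frac12-g(s)}{\frac12+\frac1{4s}}=\frac{(s-1)^2}{s^2},\qquad\frac12\le s\,g(s)\le\frac34 .$$

So at every round, the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ is $s_i^2$, where $s_i$ is the counter of $i$. Hence $S=\sum_{i=1}^ns_i^2$ is a nonnegative $\mathbb P_0$-martingale with mean $n$. By Markov's inequality, $\mathbb P_0(S>4n)\le\frac14$ at every round.

Under $\mathbb P_0$, we may sample the walk of each counter independently in advance. Let $\zeta_i$ be the number of pulls that walk $i$ takes to reach zero.

Consider one walk, and let $s(t)$ be its position after $t$ pulls. Under the candidate's own law, each pull raises the mean of $s^2$ by $1+4sg(s)\le4$. A change of measure and Jensen's inequality give

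$$\mathbb P_0(\zeta_i>t)=\mathbb E_{\rm own}\big[s(t)^{-2}\big]\ge\frac1{1+4t}.$$

Put $B=\lfloor n/(16q)\rfloor\ge1$ and $a=\mathbb E_0\min\{\zeta_i,B\}\ge1$. Then

$$a\ge\sum_{t=0}^{B-1}\frac1{1+4t}\ge\frac{3+\ln(B+1)}4\ge\frac14\ln\frac nq .$$

Let each block have $\lceil na/4\rceil$ rounds.

The sum $X=\sum_i\min\{\zeta_i,B\}$ has mean $na$ and variance at most $nBa$. By Chebyshev's inequality,

$$\mathbb P_0(X\le na/2)\le\frac{4B}{na}\le\frac14 .$$

A slot becomes empty only after $n-q+1$ removals. These take at least $X-(q-1)B\ge X-n/16$ pulls, which exceeds $na/4$ when $X>na/2$. Before any round of the block, fewer than $na/4$ pulls have been made.

So at each round, with $\mathbb P_0$-probability at least $\frac12$, all $q$ slots are occupied and $S\le4n$.

**Part 2: Bounding the risk**

Let the report be $\frac12+x$. The optimal value is $\frac12$ under the base, and $\frac12+g(s_i)$ under a candidate $i$ in a slot. The risk of the round is therefore at least

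$$\mathbb E_0\Big[\frac{x^2}2+\frac1{2n}\sum_{i\text{ in a slot}}s_i^2\big(g(s_i)-x\big)^2\Big].$$

On the event from Part 1, the expression in brackets is at least

$$\frac1{2n}\sum_{i\text{ in a slot}}s_i^2\Big(\frac{x^2}4+\big(g(s_i)-x\big)^2\Big)\ge\frac1{2n}\sum_{i\text{ in a slot}}\frac{s_i^2g(s_i)^2}5\ge\frac q{40n}.$$

The block thus has risk at least

$$\frac{na}4\cdot\frac12\cdot\frac q{40n}\ge\frac{q\ln(n/q)}{1280}.\qquad∎$$

### A.3 Proof of Proposition 2

The counts are immediate. For $J=1$, the truth is redrawn at every phase boundary regardless of the history, so the instances are oblivious. We may again take the agent to be deterministic.

**Part 1: The posterior**

We claim that before every round, for every pair $p$ in the pool,

$$\Pr\big(\mu_t=(p,\varepsilon)\mid h_{<t}\big)=\frac{\omega_p}2\Big(1+\frac{\varepsilon z_p}2\Big). \tag{9}$$

This holds initially.

Suppose the arm of an open pair $p$ is pulled. Its two specialists are equally likely and all others predict a fair coin, so each reward has predictive probability $\frac12$. Bayes' rule multiplies the mass of $(p,\varepsilon)$ by $1+\varepsilon z_p/2$, with the new value of $z_p$, and leaves the other masses unchanged. Any other pull is uninformative. So (9) is preserved within a phase.

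At a phase boundary, exactly one cohort leaves each level. A specialist leaving level $j<J-1$ retains mass

$$\frac{\omega_p}2\Big(1+\frac{\varepsilon z_p}2\Big)\frac1{2+\varepsilon z_p}=\frac{\omega_p}4 .$$

This agrees with (9) on its new level, where $\omega_p$ is halved and $z_p=0$. The total mass released is

$$\sum_{j=0}^{J-2}\frac{2^{-j-1}}J+\frac{2^{-(J-1)}}J=\frac1J .$$

Each of the $2b$ new specialists receives $1/(2bJ)$, as (9) requires. The claim follows by induction.

**Part 2: Bounding the risk**

Let $W_t$ be the sum of $\omega_p$ over the open pairs before round $t$. The optimal value is $\frac34$ if the truth is $(p,+1)$ with $p$ open, and $\frac12$ otherwise. By (9), its posterior variance is

$$\frac1{16}\cdot\frac{W_t}2\Big(1-\frac{W_t}2\Big)\ge\frac{W_t}{64}.$$

No report has conditional squared error below this variance.

If no pair were ever closed, $\sum_tW_t$ would equal $T=P\tau$. Each pull closes at most one pair. A pair on level $j$ stays closed for at most $2^j\tau$ rounds, so the pull reduces the sum by at most

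$$2^j\tau\,\omega_p=\frac\tau{bJ}\le\frac12 .$$

There are $T$ pulls, so $\sum_tW_t\ge T/2$ on every history. The Bayes risk is at least $T/128$. ∎

### A.4 Proof of Theorem 2 and Corollary 1

**Part 1: The horizon**

We first turn a game with $H=1$ and Bayes risk $R$ into one with horizon $H$ and Bayes risk at least $H^3R/3$.

Replace each round by an episode of $2H-1$ steps. The first $H-1$ steps pay zero. At step $H$ an arm is pulled, and the remaining $H-1$ steps repeat its reward. Observations are constant, and all other actions are ignored. The pool and the truth change only between episodes.

Let $v$ be the optimal value of the original round. At step $l\le H$ of the episode, the window contains $l$ paying steps, so the optimal value is $lv$. Let $\hat V_1,\dots,\hat V_H$ be the reports at these steps, and put $\bar y=\sum_ll\hat V_l/\sum_ll^2$. By convexity,

$$\sum_{l=1}^H(\hat V_l-lv)^2\ge(\bar y-v)^2\sum_{l=1}^Hl^2\ge\frac{H^3}3(\bar y-v)^2 .$$

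No information arrives between these reports, so $\bar y$ is a valid report in the original game. This proves the reduction.

**Part 2: The parameters**

It remains to obtain Bayes risk $\Omega(\Lambda(N,km))$ for $H=1$.

*Case $N\le16$.* Here $\Lambda(N,km)$ is bounded. One round with one arm and two equally likely specialists, of means $\frac12$ and $\frac34$, has risk $1/64$.

*Case $N\ge17$ and $km\le32N$.* Use Proposition 1 with

$$P=\min\{\lceil k/2\rceil,\lfloor N/17\rfloor\},\quad n=\lfloor N/P\rfloor-1,\quad q=\min\{m-1,\lfloor n/16\rfloor\}.$$

The limits on specialists, pool size and switches hold, and there are $q+1\le m$ arms. Moreover $k/34\le P\le k$ and $n\ge\max\{16,N/(2P)\}$. It follows that

$$Pq\ge\frac{\min\{km,N\}}{68},\qquad\frac nq\ge\max\Big\{16,\frac N{2km}\Big\}\ge\sqrt{2+\frac N{km}} .$$

The risk is $\Omega\big(\min\{km,N\}\ln(2+N/km)\big)$. Since $km\le32N$, this is $\Omega(\Lambda(N,km))$ by (2).

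*Case $N\ge17$ and $km>32N$.* Use Proposition 2 with

$$P=\min\{k,\lfloor N/4\rfloor\},\quad b=\lfloor N/(4P)\rfloor,\quad J=\lfloor\log_2(m/(4b))\rfloor .$$

Here $P\ge k/8$, so $1\le b\le2N/k$. Also $bP\ge N/8$. Since $m/(4b)\ge km/(8N)>4$,

$$J\ge\max\{2,\log_2(km/N)-4\}\ge\tfrac13\log_2(km/N).$$

The pool has size at most $m/2$, and there are at most $m$ arms. The number of specialists is at most $m/2+2bP\le N$, and there are fewer than $k$ switches. The risk is at least $PbJ/384\ge NJ/3072$, which is $\Omega(\Lambda(N,km))$ by (2). This proves Theorem 2.

For Corollary 1, take $m=N$ and leave removed specialists in the pool. This changes neither the law of the data nor the agent's information, because the pool rule was already known. Finally, $\Lambda(N,kN)=\Theta(N\ln(k+1))$, and Theorem 1 gives the upper bound. ∎

### A.5 Proof of Theorem 3

(a) Use Proposition 2 with $J=1$, $b=\lfloor m/2\rfloor$ and $P=\min\{k+1,\lfloor N/(2b)\rfloor\}$. The instances are oblivious, and the risk is at least $Pb/384=\Omega(\min\{km,N\})$.

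If $8$ divides $N$, $m=N/2$ and $k=1$, then $P=2$ and $b=N/4$, so Proposition 2 gives risk at least $N/512$. The reduction in A.4 preserves obliviousness and multiplies both bounds by $H^3/3$.

(b) Put $n=N/k$ and $\Gamma=\ln(1+m/n)$. Rank the pool by entry time, most recent first, breaking ties arbitrarily. Run AuditHedge with $\nu=\Gamma$, and challenge the specialist of rank $r$ with probability $1/(2\Gamma(r+n))$. This is allowed because $\sum_{r=1}^m1/(r+n)\le\Gamma$.

In an oblivious instance, each segment $I$ is a deterministic interval. The number $a_I$ of specialists entering during it is also deterministic, and $\sum_Ia_I\le N$. Throughout $I$, the truth has rank at most $a_I$. Applying (6) and (7) to this segment gives

$$\theta\,\mathbb E\sum_{t\in I}\delta_t^2\le12\,\Gamma(a_I+n)\ln(1+1/\Gamma)\le12(a_I+n).$$

Summing over at most $k+1$ segments gives $\theta U\le36N$. Since $\Lambda(N,k)\le2N\ln2$, inequality (8) bounds $\theta O$ by a constant multiple of $N\ln(2+\Gamma)$. The error is $H^2(U+O)$ and $1/\theta\le eH$, which proves the claim. ∎
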